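\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry,enumitem}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\setlist[enumerate]{leftmargin=1.8em,label=(\roman*)}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{R}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\psvr}{\texttt{PSVR}}
\newcommand{\probe}{\texttt{Probe}}
\newcommand{\scale}{\texttt{Scale}}
\newcommand{\calib}{\texttt{Calibrate}}

\title{Accelerated Variance Reduction with Learned Scaling\\ When Only the Average Is Preconditionable}
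\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize an average $f$ of $n$ convex functions on $\R^d$, $n\ge d$. Only $f$ is assumed to be well conditioned, and only after an unknown linear change of variables, which gives it condition number $\kappa_\star$. We present a variance-reduced method that learns a matrix stepsize and sampling weights from random probes and uses $\Ot(n+\sqrt{nd\kappa_\star}+d^2)$ component evaluations. The method is given $\kappa_\star$, a bound on the smoothness of $f$ and a ball containing the minimizer. The last two enter only through logarithms. Nothing is assumed about the gradient noise or the conditioning of the components. If the preconditioner is given, the term $d^2$ disappears. For $\kappa_\star\le n$ we prove that every randomized method needs $\tilde\Omega(n+\sqrt{nd\kappa_\star})$ evaluations, even with the preconditioner. The method is therefore optimal up to logarithms when $n\ge d^2$ and $\kappa_\star\le n$.
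\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the finite-sum problem
\begin{equation}\label{eq:F}
\min_{x\in\R^d} f(x):=\tfrac1n\textstyle\sum_{i=1}^n f_i(x)
\end{equation}
with convex components. Variance-reduction (VR) methods such as \texttt{SVRG} \cite{svrg} and \texttt{Katyusha} \cite{katyusha} solve it in a few data passes when the components are well conditioned. Otherwise their cost grows polynomially with the condition number.

A matrix stepsize can remove much of this ill-conditioning. Online scaled gradient methods \cite{osgm} learn one and compete with the condition number $\kappa_\star$ that $f$ has under the best fixed preconditioner. Zhang, Gao, Ye and Udell \cite{sosgm} brought this idea to stochastic gradients, with the goal of making them robust to ill-conditioning. Their \texttt{OSGM-SGD} has a rate governed by $\kappa_\star$, but it requires the noise to be proportional to $\|\nabla f\|$, so every component must be stationary at the solution. Their \texttt{OSGM-SVRG} allows persistent noise, but its guarantee is polynomial in the original condition number.

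The difficulty is that $\kappa_\star$ describes the average and says little about the terms. In the best coordinates for $f$, every $f_i$ may be $n$ times less smooth than $f$. The usual VR bounds then give $n\sqrt{\kappa_\star}$, the cost of the accelerated full-gradient method, even when the preconditioner is known. This raises the following question.
\begin{center}
\emph{How fast can a stochastic gradient method be if $\kappa_\star$ and convexity are all it can rely on?}
\end{center}
We show that for $n\ge d^2$ and $\kappa_\star\le n$ the answer is
\[
\tilde\Theta\big(n+\sqrt{nd\kappa_\star}\big)\quad\text{component evaluations.}
\]
In this range, knowing the preconditioner saves at most logarithmic factors. Sampling saves a factor $\sqrt{n/d}$ in the leading term over the best preconditioned full-gradient rate. In particular, polylogarithmically many passes suffice when $\kappa_\star\le n/d$.

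The upper bound is attained by a new method, Probed Scaling Variance Reduction (\psvr), which rests on two observations. First, VR needs a component to be smooth only as seen from the current snapshot. These one-point smoothness constants average to $\Ot(d)$ times the smoothness of $f$, and a few Gaussian probes per component certify them. Second, a metric in which they are this small can be built by increasing it only where the probes detect curvature. In expectation, the result exceeds the true curvature in any fixed direction by at most a polylogarithmic factor, plus a negligible initial term. This preserves acceleration.

\paragraph{Structure of the paper} Section~\ref{sec:weights} states the assumptions and constructs the sampling weights. Section~\ref{sec:psvr} presents \psvr{} and its guarantees. Section~\ref{sec:lower} gives the lower bound. All proofs are in the appendix.

\paragraph{Naming conventions} A \emph{query} $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Our results count queries, not arithmetic. We call $B\succ0$ the \emph{metric}. The matrix stepsize is a multiple of $B^{-1}$.

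\subsection{Related work}

\paragraph{Learning a preconditioner} Multidimensional backtracking \cite{mb}, online scaling \cite{osgm} and online curvature learning \cite{jjm} use exact gradients, each of which costs $n$ queries in \eqref{eq:F}. The stochastic methods of \cite{sosgm} are the closest to our setting. We do not analyze their algorithms. We obtain the dependence on $\kappa_\star$ that they seek, with acceleration and persistent noise, by a different method.

\paragraph{Variance reduction} \texttt{Katyusha} \cite{katyusha} uses $\Ot(n+\sqrt{n\bar L/\mu})$ queries, where $\mu$ is the strong convexity of $f$ and $\bar L$ is the mean of the known global smoothness constants of the components. Preconditioned VR methods \cite{gonen,moritz,promise} also place conditions on the components. For linear models with explicit data, leverage scores give sampling weights of total mass $d$ \cite{leverage}. Our certificates play that role for black-box convex components. The main loop of \psvr{} uses known ideas: the cancellation of variance by a Bregman term \cite{katyusha}, dual averaging \cite{vrada} and optimistic steps \cite{joulani}. The log-determinant potential is standard in online learning and online row sampling \cite{ons,online}. Cutting-plane methods avoid condition numbers but use $\Ot(nd)$ queries when each component depends on all coordinates \cite{dong}.

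\paragraph{Lower bounds} The randomized lower bounds of Woodworth and Srebro \cite{ws} use a dimension at least linear in $n$, so they do not apply when $n\gg d$. We place the links of a chain in random components, as in \cite{as}, and hide them behind a function modeled on the wall of Bubeck et al.\ \cite{wall}. The additional point here is that the wall can have curvature $\Ot(1/d)$, which determines the exponent of $d$.

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean, $\|v\|_B^2=v^\top Bv$, and $Z,Z'$ are independent standard Gaussian vectors. We write
$D_i(y,x)=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle$ and $D_f=\frac1n\sum_iD_i$. For $w\in\R^n$, $\bar w=\frac1n\sum_iw_i$, and $i\sim w$ means that $i$ is drawn with probability $w_i/(n\bar w)$. The symbols $\Ot,\tilde\Omega,\tilde\Theta$ hide powers of the logarithms of $n$, $d$, $\kappa_\star$, $LR^2/\varepsilon$, the parameter $1/\tau$ and the inverse failure probability.

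\section{Variance reduction with probed weights}\label{sec:weights}

\subsection{Assumptions}

\begin{assumption}\label{as:convex}
Each $f_i$ is convex and differentiable. The average $f$ is $L$-smooth and has a global minimizer $x^\star$ in a Euclidean ball $\X$ of radius $R$. The method knows $L$ and $\X$.
\end{assumption}

Since $D_i\le nD_f$, each $f_i$ is $nL$-smooth. All Hessians therefore exist almost everywhere, and statements about them are meant in that sense. Put $f^\star=f(x^\star)$, and define the curvature of $f$ along $v$ by
\[
\lambda(v)=\operatorname*{ess\,sup}_{x\in\R^d}\ v^\top\nabla^2f(x)v\le L\|v\|^2 .
\]
Linear convergence uses the preconditioned condition number of \cite{mb,osgm,sosgm}.

\begin{assumption}\label{as:kappa}
There is a matrix $H\succ0$ with $\frac1{\kappa_\star}H\preceq\nabla^2f\preceq H$. The method knows $\kappa_\star$ but not $H$.
\end{assumption}

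\subsection{Failure of fixed sampling weights}

\begin{example}\label{ex:bumps}
Let $d=1$. Let $f_i''(x)=n$ when the fractional part of $x$ lies in $[\frac{i-1}n,\frac in)$, and $f_i''(x)=0$ otherwise. Then $f''=1$, but every component has smoothness constant $n$. Any fixed sampling distribution has some $p_i\le1/n$. If $x$ and the snapshot $\tilde x$ lie in one interval where $f_i''=n$, the importance-weighted \texttt{SVRG} correction has second moment $(x-\tilde x)^2/p_i\ge n(x-\tilde x)^2$.
\end{example}

The weights must therefore follow the snapshot. They cannot be read from the Hessians at the snapshot, because other components may carry the curvature at nearby points. We use probes at all scales.

\subsection{Certificates}

In the algorithms, the lemmas and the proofs of the upper bounds, we rescale so that $L=R=1$ and assume $n\ge d$. Given an accuracy $\varepsilon\in(0,1]$ and an averaging parameter $\tau\in(0,\frac12]$, set
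\begin{gather*}
\Lambda=\big\lceil C_0\ln\tfrac{2nd}{\varepsilon\tau}\big\rceil,\qquad K=\lceil\Lambda/\tau\rceil,\qquad W=d\Lambda^5,\qquad b_0=\varepsilon/\Lambda^6,\\
r_0=e^{-\Lambda/4},\qquad N_0=d+nK/d,\qquad \alpha=d/N_0 .
\end{gather*}
Here $C_0$ is a large absolute constant. We use freely that $\Lambda$ exceeds any fixed constant, and that any fixed polynomial in $n,d,1/\varepsilon,1/\tau,\Lambda$ is at most $e^{\Lambda/8}$.

The \emph{scales} are the numbers $2^jr_0$, $j\ge0$, and $\Sc$ is the set of the first $2\Lambda$ scales. Let $\omega(r)=1+r_0r$. This factor is bounded on the scales that matter for optimization, and it makes the very large scales unnecessary to test. For a snapshot $\tilde x$ and a metric $B$, define
\begin{equation}\label{eq:g}
g_{i,r}(\xi)=\frac{D_i(\tilde x+rB^{-1/2}\xi,\tilde x)}{r^2\omega(r)},\qquad
M_r=\frac1n\sum_{i=1}^n\E\,\nabla^2g_{i,r}(Z).
\end{equation}
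Each $g_{i,r}$ is convex and nonnegative and vanishes at $0$. Moreover $M_r\succeq0$ and
\begin{equation}\label{eq:Mlambda}
(B^{1/2}v)^\top M_r(B^{1/2}v)\le\lambda(v)\quad\text{for all }v .
\end{equation}
A vector $w\in[1,\infty)^n$ is a \emph{certificate} for $(\tilde x,B)$ if
\begin{equation}\label{eq:cert}
\Prob\big\{\max\{g_{i,r}(Z),g_{i,r}(-Z)\}\le w_i\big\}\ge\tfrac34\quad\text{for every $i$ and every scale $r$.}
\end{equation}
The routine $\probe(\tilde x,B)$ draws $4\Lambda$ independent Gaussian vectors $Z_{r,j}$ for each $r\in\Sc$ and returns
\[
w_i=1+\max_{r,j}\ \max\{g_{i,r}(Z_{r,j}),g_{i,r}(-Z_{r,j})\},\qquad i=1,\dots,n .
\]
It uses at most $17\Lambda^2n$ queries.

\begin{lemma}[Properties of certificates]\label{lem:cert}
Under Assumption~\ref{as:convex}, let $\tilde x\in\X$ and $B\succeq b_0I$.
\begin{enumerate}
\item The constant vector $w_i=2nd/b_0$ is a certificate. A certificate for $(\tilde x,B)$ is also one for $(\tilde x,B')$ whenever $B'\succeq B$.
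\item The output $w$ of \probe{} is a certificate with probability at least $1-2n\Lambda e^{-\Lambda}$, and
$\E\bar w\le1+16\Lambda^2\max_{r\in\Sc}\tr M_r$.
\item If $w$ is a certificate, then for all $x\in\X$,
\[
\E_{i\sim w}\big\|\tfrac{\bar w}{w_i}\big(\nabla f_i(x)-\nabla f_i(\tilde x)\big)\big\|_{B^{-1}}^2\le48\,\bar w\,D_f(\tilde x,x)+144\,\bar w^2r_0^2 .
\]
\end{enumerate}
\end{lemma}

Part (iii) has the form of the variance bound for $\mathcal O(\bar w)$-smooth components. If $\nabla^2f\preceq B$, then $\tr M_r\le d$, and part (ii) gives $\E\bar w=\Ot(d)$.

\section{\psvr{} with a learned stepsize}\label{sec:psvr}

Lemma~\ref{lem:cert} needs only a trace bound on $M_r$. We therefore do not try to achieve $\nabla^2f\preceq B$. We start from a small metric and enlarge it until a certificate with $\bar w\le W$ is found.

\subsection{\psvr}

The routine $\scale(\tilde x,B,w)$ enlarges the metric in three steps.
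\begin{enumerate}
\item Draw $r\in\Sc$ uniformly. Independently, draw a power of two $m\le d$ with probability proportional to $1/m$. Set $\theta=\bar w/(m\Lambda^4)$ and $N=dm\Lambda^8$.
\item Let $\hat M$ be the average of $N$ independent copies of $Zy^\top$, where
\[
y=\tfrac{\bar w}{w_i}\big(\nabla g_{i,r}(Z)-\nabla g_{i,r}(Z')\big),\qquad i\sim w .
\]
\item Return $B^+=B^{1/2}(I+\alpha U)B^{1/2}$, where $U=\hat M^\top\hat M(\hat M^\top\hat M+\theta^2I)^{-1}$.
\end{enumerate}
The number $m$ is a guess of how many eigenvalues carry the trace of $M_r$. The matrix $U$ is a soft projection onto the directions in which the estimated curvature exceeds $\theta$. Always $B^+\succeq B$, so old certificates remain valid.

\begin{algorithm}[ht]
\caption{$\calib(\tilde x,B)$}
\begin{algorithmic}[1]
\STATE $w_i=2nd/b_0$ for all $i$
\WHILE{$\bar w>W$}
\STATE With probability $d/(2n)$: compute $w'=\probe(\tilde x,B)$, and set $w=w'$ if $\bar w'\le\bar w/2$
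\STATE Otherwise: set $B=\scale(\tilde x,B,w)$
\ENDWHILE
\STATE \textbf{return} $(w,B)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\psvr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial point $x^0\in\X$, accuracy $\varepsilon$, averaging parameter $\tau$
\STATE $B=b_0I$, \ $G=0$, \ $\tilde x^0=x^0$
\FOR{$k=1,\dots,K$}
\STATE $\tilde x=\tilde x^{k-1}$, \ $(w,B)=\calib(\tilde x,B)$, \ $a_k=(1-\tau)^{K-k}/(48W\tau)$
\STATE Compute $\nabla f(\tilde x)$
\FOR{$t=1,\dots,n$}
\STATE $z_t=\arg\min_{z\in\X}\{\langle G+a_k\nabla f(\tilde x),z\rangle+\frac12\|z-x^0\|_B^2\}$
\STATE $x_t=(1-\tau)\tilde x+\tau z_t$
\STATE Draw $i\sim w$ and set $e_t=\frac{\bar w}{w_i}(\nabla f_i(x_t)-\nabla f_i(\tilde x))$
\STATE $G=G+a_k(\nabla f(\tilde x)+e_t)$
\ENDFOR
\STATE $\tilde x^k=\frac1n\sum_{t=1}^nx_t$
\ENDFOR
\STATE \textbf{return} $\tilde x^K$
\end{algorithmic}
\end{algorithm}

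A \emph{trial} is one execution of the loop body of \calib. If a run of \psvr{} would need more than $\Lambda^3N_0$ trials in total, it stops and returns $x^0$.

\subsection{Convergence results}

\begin{theorem}[Convergence of \psvr]\label{thm:convex}
Suppose Assumption~\ref{as:convex} holds, $n\ge d$, $0<\varepsilon\le LR^2$ and $\tau\in(0,\frac12]$. Then \psvr{} makes $\Ot(d^2+n/\tau)$ queries in expectation. With probability at least $\frac34$, its output $\hat x\in\X$ satisfies
\[
f(\hat x)-f^\star\le\varepsilon+\Lambda^9\,\frac{d\tau^2}{n}\,\lambda(x^0-x^\star).
\]
\end{theorem}

Outside the logarithms, this bound involves the curvature of $f$ along one direction only, from the initial point to the solution. Restarting gives the main result.

\begin{theorem}[Linear convergence]\label{thm:main}
Suppose Assumption~\ref{as:convex} holds, $n\ge d$, $0<\varepsilon\le LR^2$ and $q\in(0,1)$. A point with $f(\hat x)-f^\star\le\varepsilon$ can be found with probability at least $1-q$ using the following numbers of queries.
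\begin{enumerate}
\item \emph{Unknown preconditioner.} Under Assumption~\ref{as:kappa}: $\ \Ot(n+\sqrt{nd\kappa_\star}+d^2)$.
\item \emph{Given preconditioner.} If coordinates are chosen so that $f$ is $(L/\kappa_\star)$-strongly convex: $\ \Ot(n+\sqrt{nd\kappa_\star})$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Preconditioner & Queries, up to logarithms\\
\midrule
Accelerated full gradient & given & $n\sqrt{\kappa_\star}$\\
\texttt{Katyusha} bound, worst-case components & given & $n\sqrt{\kappa_\star}$\\
Cutting planes & not needed & $nd$\\
Theorem~\ref{thm:main} (i) & learned & $n+\sqrt{nd\kappa_\star}+d^2$\\
Theorem~\ref{thm:main} (ii) & given & $n+\sqrt{nd\kappa_\star}$\\
\midrule
Lower bound for $\kappa_\star\le n$ (Theorem~\ref{thm:lower}) & given & $n+\sqrt{nd\kappa_\star}$\\
\bottomrule
\end{tabular}
\caption{Query complexity under Assumptions~\ref{as:convex} and~\ref{as:kappa}, for $n\ge d$.}
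\end{table}

\begin{remark}
Part (i) uses Assumption~\ref{as:kappa} only through the inequality $\lambda(x-x^\star)\le2\kappa_\star(f(x)-f^\star)$ on $\X$. It therefore also holds when $\nabla^2f(x)\preceq\kappa_\star\nabla^2f(y)$ for all $x,y$, the Hessian stability condition of \cite{ksj}. The guarantees are worst-case over the components. If the components are about as smooth as $f$ in a known metric, the bound of \texttt{Katyusha} is better by up to a factor $\sqrt d$.
\end{remark}

\subsection{Convergence analysis}

Assumption~\ref{as:convex} is in force throughout this subsection. The first lemma bounds the noise of the curvature estimate in a direction by the curvature in that same direction.

\begin{lemma}[Curvature estimate]\label{lem:est}
Let $B\succeq b_0I$, and let $w$ be a certificate for $(\tilde x,B)$ with $W<\bar w\le2nd/b_0$. Conditionally on $r$ and $m$, we have $\E\hat M=M_r$ and
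\[
\E\|(\hat M-M_r)u\|^2\le\tfrac{\theta}{\Lambda}\,u^\top M_ru+e^{-\Lambda/2}\|u\|^2\quad\text{for all }u .
\]
\end{lemma}

\begin{lemma}[One scaling step]\label{lem:scale}
Under the conditions of Lemma~\ref{lem:est}, the output of \scale{} has the following properties.
\begin{enumerate}
\item \emph{Limited growth.} For every $v$, $\ \E\|v\|_{B^+}^2\le(1+e^{-\Lambda/2})\|v\|_B^2+\frac\alpha d\lambda(v)$.
\item \emph{Progress.} If $\max_{r\in\Sc}\tr M_r>\bar w/\Lambda^3$, then $\E\ln\det B^+\ge\ln\det B+\frac{\alpha}{160\Lambda}$.
\end{enumerate}
\end{lemma}

The determinant thus grows about $d$ times faster than the cost in any one direction. For the analysis only, we also halt the run if \probe{} returns a vector that is not a certificate. Let $\mathcal G$ be the event that the run completes all $K$ epochs, and let $B_{\rm end}$ be the metric when it completes or halts.

\begin{proposition}[Total cost of calibration]\label{prop:calib}
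We have $\Prob(\mathcal G)\ge\frac78$. For every fixed $v$,
\[
\E\|v\|_{B_{\rm end}}^2\le2b_0\|v\|^2+2\Lambda^3\lambda(v).
\]
\end{proposition}

\begin{lemma}[Potential reduction]\label{lem:pot}
Suppose the metric is nondecreasing and at least $b_0I$, each executed epoch uses a certificate with $\bar w\le W$, and the run halts only between inner loops. Then
\[
\E\big[1_{\mathcal G}\,(f(\tilde x^K)-f^\star)\big]\le\frac{\varepsilon}{16}+\frac{24W\tau^2}{n}\,\E\|x^0-x^\star\|_{B_{\rm end}}^2 .
\]
\end{lemma}

Lemma~\ref{lem:pot} uses no descent inequality for $f$. This matters because $f$ need not be well conditioned in the learned metric.

\section{Lower bound}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n,d\ge1$, $\kappa\ge1$ and $L,R>0$. Consider any randomized method that makes at most
\[
c\,n\left(1+\frac{\min\{\sqrt\kappa,\ \sqrt{d\kappa/n},\ \sqrt d,\ n\}}{\sqrt{\ln(2nd)}}\right)
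\]
queries, anywhere in $\R^d$. There are convex differentiable $f_1,\dots,f_n$ whose average is $L$-smooth and $(L/\kappa)$-strongly convex, with $\|x^\star\|\le R$, such that the output satisfies $f(\hat x)-f^\star>LR^2/(8\kappa)$ with probability at least $\frac13$.
\end{theorem}

For $d\le n$ and $\kappa\le n$, the minimum equals $\sqrt{d\kappa/n}$ and the bound is $\tilde\Omega(n+\sqrt{nd\kappa})$. Theorem~\ref{thm:main} (ii) is therefore optimal up to logarithms throughout this range. So is Theorem~\ref{thm:main} (i) when in addition $n\ge d^2$. For $\sqrt\kappa\le n\le d$ and $\kappa\le d$, the bound is $\tilde\Omega(n\sqrt\kappa)$, so sampling gains at most logarithmic factors there.

\section{Conclusion}

Convexity of the components is enough to combine variance reduction, acceleration and a learned matrix stepsize. For $n\ge d^2$ and $\kappa_\star\le n$, the resulting complexity $\Ot(n+\sqrt{nd\kappa_\star})$ cannot be improved beyond logarithmic factors, even by a method that is given the preconditioner.

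The result is about oracle complexity. \psvr{} stores a $d\times d$ matrix, its logarithmic factors are large, and we have not tested it numerically. We also do not know whether the additive term $d^2$ is necessary. A term of order $d$ is needed already for a single quadratic \cite{bhsw}.

\appendix

\section{Proofs of results in Section~\ref{sec:weights}}

We use two classical facts about a closed, convex, symmetric set $C\subseteq\R^d$. Anderson's inequality \cite{anderson} states that $N(0,\Sigma')(C)\ge N(0,\Sigma)(C)$ whenever $\Sigma'\preceq\Sigma$. Gaussian concentration \cite{ledoux} states that $\Prob\{\operatorname{dist}(Z,C)>t\}\le e^{-t^2/2}$ whenever $\Prob\{Z\in C\}\ge\frac12$.

Suppose $\Prob\{Z\in C\}\ge\frac34$. Then $C$ contains the unit ball, since otherwise it lies in a slab of half-width $1$, whose measure is below $0.69$. Hence every point within distance $t$ of $C$ lies in $(1+t)C$. In summary,
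\begin{equation}\label{eq:gauss}
\{\xi:\|\xi\|\le1\}\subseteq C\qquad\text{and}\qquad\Prob\{Z\notin(1+t)C\}\le e^{-t^2/2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cert}}

\begin{proof}
\textbf{Part (i).} Since $f_i$ is $n$-smooth, $g_{i,r}(\xi)\le n\|\xi\|^2/(2b_0\omega(r))$. Also $\|Z\|^2\le4d$ with probability at least $\frac34$. So \eqref{eq:cert} holds at scale $r$ whenever
\begin{equation}\label{eq:trivial}
w_i\ge2nd/(b_0\omega(r)).
\end{equation}
This proves the first claim. The event in \eqref{eq:cert} says that $B^{-1/2}Z$ lies in a symmetric convex set that does not depend on $B$. Anderson's inequality gives the second claim.

\textbf{Part (ii).} A scale outside $\Sc$ has $\omega(r)\ge4^\Lambda r_0^2\ge2nd/b_0$, so \eqref{eq:trivial} holds there. Fix $i$ and $r\in\Sc$, and let $p$ be the smallest value of $w_i$ that satisfies \eqref{eq:cert} at this scale. A single probe gives a value below $p$ with probability at most $\frac34$. All $4\Lambda$ probes do so with probability at most $(3/4)^{4\Lambda}\le e^{-\Lambda}$. A union bound over the $2n\Lambda$ pairs $(i,r)$ gives the first claim.

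By convexity and Gaussian integration by parts,
\[
\E g_{i,r}(Z)\le\E\langle\nabla g_{i,r}(Z),Z\rangle=\tr\E\nabla^2g_{i,r}(Z).
\]
Bound the maximum that defines $w_i$ by the sum of its $16\Lambda^2$ terms and average over $i$. This gives the second claim.

\textbf{Part (iii).} Let $y_i=\nabla f_i(x)-\nabla f_i(\tilde x)$ and $u=B^{-1}y_i/(24w_i)$. Since $\|y_i\|\le2n$, we have $\|u\|_B\le2n/\sqrt{b_0}\le1/r_0$. Let $r$ be the smallest scale with $r\ge\|u\|_B$. Then $r^2\le r_0^2+4\|u\|_B^2$ and $\omega(r)\le3$. By \eqref{eq:cert} and the first part of \eqref{eq:gauss},
\[
D_i(\tilde x+u,\tilde x)\le w_ir^2\omega(r)\le w_i(3r_0^2+12\|u\|_B^2).
\]
Convexity of $f_i$ at $x$ gives $D_i(\tilde x+u,\tilde x)\ge\langle y_i,u\rangle-D_i(\tilde x,x)$. Substituting $u$ and combining the two bounds,
\[
\|y_i\|_{B^{-1}}^2\le48w_iD_i(\tilde x,x)+144w_i^2r_0^2 .
\]
The expectation in (iii) equals $\frac{\bar w}n\sum_i\|y_i\|_{B^{-1}}^2/w_i$, and the claim follows.
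\end{proof}

\section{Proofs of results in Section~\ref{sec:psvr}}

\subsection{Proof of Lemma~\ref{lem:est}}

\begin{proof}
Gaussian integration by parts and the independence of $Z$ and $Z'$ give $\E[Zy^\top]=M_r$. Hence $\E\hat M=M_r$ and
\begin{equation}\label{eq:var}
\E\|(\hat M-M_r)u\|^2\le\tfrac1N\,\E\big[\|Z\|^2\langle y,u\rangle^2\big].
\end{equation}

\textbf{A likely event.} Fix $i$ and write $g=g_{i,r}$. Let $\rho$ be the power of two with $4\le\rho/(1+2\sqrt\Lambda)<8$. By \eqref{eq:g}, $g(\xi)\le\rho^3g_{i,\rho r}(\xi/\rho)$. Define the event
\[
\mathcal E_i=\big\{\|Z\|\le3\sqrt{d\Lambda},\quad g(\pm4Z)\le\rho^3w_i,\quad g(\pm4Z')\le\rho^3w_i\big\}.
\]
Apply \eqref{eq:cert} at scale $\rho r$ and \eqref{eq:gauss} with $t=2\sqrt\Lambda$. Together with $\Prob\{\|Z\|>\sqrt d+t\}\le e^{-t^2/2}$, this gives $\Prob(\mathcal E_i^c)\le3e^{-2\Lambda}$.

\textbf{Rotation.} Following the argument of Maurey and Pisier \cite{pisier}, join $Z$ to $Z'$ by the arc $\xi_t=Z\cos t+Z'\sin t$, $t\in[0,\frac\pi2]$. Each $\xi_t$ is standard Gaussian. By Fubini's theorem, almost surely the Lipschitz map $\nabla g$ is differentiable at $\xi_t$ for almost every $t$, so the chain rule applies along the arc. By Cauchy--Schwarz,
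\[
\langle\nabla g(Z)-\nabla g(Z'),u\rangle^2\le Q\int_0^{\pi/2}u^\top\nabla^2g(\xi_t)u\,dt,
\qquad Q:=\int_0^{\pi/2}\dot\xi_t^\top\nabla^2g(\xi_t)\dot\xi_t\,dt .
\]
Since $\ddot\xi_t=-\xi_t$,
\[
Q=\big[\langle\nabla g(\xi_t),\dot\xi_t\rangle\big]_0^{\pi/2}+\int_0^{\pi/2}\langle\nabla g(\xi_t),\xi_t\rangle\,dt .
\]
As $g$ is convex and nonnegative, $|\langle\nabla g(a),b\rangle|\le\max\{g(a+b),g(a-b)\}$. For $a=\xi_t$ and $b\in\{\xi_t,\dot\xi_t\}$, both points $a\pm b$ lie in the convex hull of $\pm4Z$ and $\pm4Z'$. Therefore $Q\le(2+\frac\pi2)\rho^3w_i$ on $\mathcal E_i$. Using $\rho^3=\mathcal O(\Lambda^{3/2})$,
\[
\E\big[1_{\mathcal E_i}\|Z\|^2\langle\nabla g(Z)-\nabla g(Z'),u\rangle^2\big]\le d\Lambda^3w_i\,u^\top\E\nabla^2g(Z)\,u .
\]

\textbf{Averaging over components.} Multiply the last bound by $\frac{w_i}{n\bar w}\cdot\frac{\bar w^2}{w_i^2}$ and sum over $i$. The events $\mathcal E_i$ contribute at most $d\Lambda^3\bar w\,u^\top M_ru$ to the expectation in \eqref{eq:var}. For their complements, use $\|y\|\le\frac{2nd}{b_0}\cdot\frac n{b_0}\|Z-Z'\|$ and Cauchy--Schwarz. They contribute at most $e^{-\Lambda}\|u\|^2$ times a fixed polynomial in $n,d,1/b_0$, hence at most $e^{-\Lambda/2}\|u\|^2$. Finally, $d\Lambda^3\bar w/N=\theta/\Lambda$.
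\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}

\begin{proof}
Write $M=M_r$. There are at most $\Lambda$ possible values of $m$, and each is drawn with probability between $\frac1{2m}$ and $\frac1m$. Thus $\E m\le\Lambda$. Also $\theta\ge d\Lambda/m\ge1$.

\textbf{Part (i).} Condition on $r$ and $m$. For $X\succeq0$ and any $\tilde v$,
\begin{equation}\label{eq:parallel}
\tilde v^\top X(X+\theta^2I)^{-1}\tilde v=\min_u\big\{\theta^{-2}u^\top Xu+\|\tilde v-u\|^2\big\},
\end{equation}
and the minimizer has norm at most $\|\tilde v\|$. By Lemma~\ref{lem:est},
\[
\E[\hat M^\top\hat M]\preceq Y+e^{-\Lambda/2}I,\qquad Y:=M^2+\theta M .
\]
Apply \eqref{eq:parallel} to $X=\hat M^\top\hat M$, and substitute the deterministic minimizer that corresponds to $X=Y$. This gives
\[
\E[\tilde v^\top U\tilde v]\le\tilde v^\top Y(Y+\theta^2I)^{-1}\tilde v+e^{-\Lambda/2}\|\tilde v\|^2
\le\theta^{-1}\tilde v^\top M\tilde v+e^{-\Lambda/2}\|\tilde v\|^2 .
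\]
The second step uses $\frac{s^2+\theta s}{s^2+\theta s+\theta^2}\le\frac s\theta$ for $s\ge0$. Now take $\tilde v=B^{1/2}v$, so that $\|v\|_{B^+}^2=\|v\|_B^2+\alpha\tilde v^\top U\tilde v$. The claim follows from \eqref{eq:Mlambda}, $\alpha\le1$ and $\E\theta^{-1}\le\E m/(d\Lambda)\le1/d$.

\textbf{Part (ii).} Fix $r\in\Sc$ with $\tr M>\bar w/\Lambda^3$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M$. We have $\tr M\le\sum_mm\mu_m$, where $m$ runs over the powers of two up to $d$. So some $m$ satisfies $\mu_m\ge\bar w/(m\Lambda^4)=\theta$. This pair $(r,m)$ is drawn with probability at least $1/(4\Lambda m)$. Condition on it.

Let $E$ be the span of the top $m$ eigenvectors, and let $J=(\hat M-M)(M|_E)^{-1}$, a linear map on $E$. By Lemma~\ref{lem:est},
\[
\E\|J\|_F^2\le\sum_{j\le m}\Big(\frac{\theta}{\Lambda\mu_j}+\frac{e^{-\Lambda/2}}{\mu_j^2}\Big)\le\frac{2m}{\Lambda}.
\]
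So $\|J\|_F^2\le m/8$ with probability at least $\frac12$. In that case at most $m/2$ singular values of $J$ exceed $\frac12$. Hence $\|J\xi\|\le\|\xi\|/2$ on a subspace of $E$ of dimension at least $m/2$. For $\xi$ in this subspace and $u=(M|_E)^{-1}\xi$,
\[
\|\hat Mu\|=\|\xi+J\xi\|\ge\|\xi\|/2\ge\theta\|u\|/2 .
\]
Thus $U$ has at least $m/2$ eigenvalues of size at least $\frac15$, and $\ln\det(I+\alpha U)\ge\alpha m/20$. In all other cases $\ln\det(I+\alpha U)\ge0$. The expected increase is at least $\frac1{4\Lambda m}\cdot\frac12\cdot\frac{\alpha m}{20}=\frac\alpha{160\Lambda}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:calib}}

\begin{proof}
By Lemma~\ref{lem:cert} (i), the current $w$ is a certificate at every trial before the run halts. So Lemma~\ref{lem:scale} applies conditionally on the past. There are at most $\Lambda^3N_0$ trials, and $(1+e^{-\Lambda/2})^{\Lambda^3N_0}\le2$. Iterating Lemma~\ref{lem:scale} (i) and using $\alpha N_0=d$ gives the bound on $\E\|v\|_{B_{\rm end}}^2$.

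Applying that bound to the coordinate vectors gives $\E\tr B_{\rm end}\le4d\Lambda^3$. By the AM--GM and Jensen inequalities,
\begin{equation}\label{eq:logdet}
\E\ln\det(B_{\rm end}/b_0)\le d\ln(4\Lambda^3/b_0)\le d\Lambda .
\end{equation}
Call a trial \emph{curved} if $\max_{r\in\Sc}\tr M_r>\bar w/\Lambda^3$ when it starts, and \emph{flat} otherwise.

A curved trial calls \scale{} with probability at least $\frac12$, so it increases $\ln\det B$ by at least $\alpha/(320\Lambda)$ in expectation. No trial decreases $\ln\det B$. By \eqref{eq:logdet}, the expected number of curved trials is at most $320\Lambda^2d/\alpha=320\Lambda^2N_0$.

If a flat trial calls \probe, Lemma~\ref{lem:cert} (ii) gives $\E\bar w'\le1+16\bar w/\Lambda\le\bar w/4$. By Markov's inequality, a flat trial halves $\bar w$ with probability at least $d/(4n)$. Each epoch has at most $\log_2(2nd/b_0)\le\Lambda$ halvings. So the expected number of flat trials is at most $4nK\Lambda/d\le4\Lambda N_0$.

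The trial limit is therefore reached with probability $\mathcal O(1/\Lambda)$. Some call of \probe{} fails to return a certificate with probability at most $\Lambda^3N_0\cdot2n\Lambda e^{-\Lambda}$. The sum of these probabilities is at most $\frac18$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pot}}

\begin{proof}
Let $v=x^0-x^\star$, and define
\[
V=\min_{z\in\X}\big\{\langle G,z\rangle+\tfrac12\|z-x^0\|_B^2\big\},\qquad
\Psi=\langle G,x^\star\rangle+\tfrac12\|v\|_B^2-V\ge0 .
\]
Initially $\Psi=\frac12\|v\|_B^2$. Enlarging $B$ does not decrease $V$, so it increases $\Psi$ by at most the increase of $\frac12\|v\|_B^2$.

\textbf{One inner step.} Drop the indices of $a_k,z_t,x_t,e_t$. The function minimized by $z$ is $1$-strongly convex in $\|\cdot\|_B$. The function that defines the new value $V^+$ differs from it by $a\langle e,\cdot\rangle$. Hence
\[
V^+\ge V+a\langle\nabla f(\tilde x)+e,z\rangle-\tfrac{a^2}2\|e\|_{B^{-1}}^2 .
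\]
We have $\E[\nabla f(\tilde x)+e]=\nabla f(x)$ and $aW\le1/(48\tau)$. Lemma~\ref{lem:cert} (iii) gives, conditionally on the past,
\[
\E\Psi^+\le\Psi+a\langle\nabla f(x),x^\star-z\rangle+\frac a{2\tau}D_f(\tilde x,x)+\frac{r_0^2}{32\tau^2}.
\]
Let $\ell$ be the tangent of $f$ at $x$. Then $\ell(x^\star)\le f^\star$. Since $x=(1-\tau)\tilde x+\tau z$,
\[
\tau\ell(z)=f(x)-(1-\tau)\big(f(\tilde x)-D_f(\tilde x,x)\big).
\]
The inner product above equals $\ell(x^\star)-\ell(z)$. Since $1-\tau\ge\frac12$, the total coefficient of $D_f(\tilde x,x)$ is nonpositive, and
\[
\E\Psi^++\frac a\tau\big(f(x)-f^\star\big)\le\Psi+\frac{a(1-\tau)}\tau\big(f(\tilde x)-f^\star\big)+\frac{r_0^2}{32\tau^2}.
\]

\textbf{Summation.} Let $A_k=n(1-\tau)^{K-k}/(48W\tau^2)$. Then $A_k=na_k/\tau$ and $A_{k-1}=(1-\tau)A_k$. Sum the last inequality over the inner loop and use convexity of $f$. In expectation, the inner loop increases the nonnegative quantity $A_k(f(\tilde x^k)-f^\star)+\Psi$ by at most $nr_0^2/(32\tau^2)$. Summing over the executed epochs and the changes of metric,
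\[
A_K\,\E\big[1_{\mathcal G}(f(\tilde x^K)-f^\star)\big]\le A_0\big(f(x^0)-f^\star\big)+\tfrac12\E\|v\|_{B_{\rm end}}^2+\frac{nKr_0^2}{32\tau^2}.
\]
Divide by $A_K$. Since $A_0/A_K\le e^{-\Lambda}$ and $f(x^0)-f^\star\le2$, the first and last terms contribute at most $2e^{-\Lambda}+\frac32KWr_0^2\le\varepsilon/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
Combine Lemma~\ref{lem:pot} with Proposition~\ref{prop:calib} for $v=x^0-x^\star$, where $\|v\|\le2$. Since $n\ge d$,
\[
\E\big[1_{\mathcal G}(f(\tilde x^K)-f^\star)\big]\le\frac\varepsilon{16}+\frac{48W\tau^2}n\big(4b_0+\Lambda^3\lambda(v)\big)\le\frac\varepsilon8+48\Lambda^8\frac{d\tau^2}n\lambda(v).
\]
Markov's inequality with factor $8$, together with $\Prob(\mathcal G)\ge\frac78$, gives the error bound with probability at least $\frac34$.

Given the past, a trial makes at most $\frac d{2n}\cdot17\Lambda^2n+2d\Lambda^8\,\E m=\mathcal O(d\Lambda^9)$ queries in expectation. All trials together make $\mathcal O(\Lambda^{12}(d^2+nK))$ queries in expectation. The rest of the method makes $\mathcal O(nK)$.
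\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Part (i).} Assumption~\ref{as:kappa} gives
\[
\lambda(x-x^\star)\le\|x-x^\star\|_H^2\le2\kappa_\star(f(x)-f^\star).
\]
Run \psvr{} with accuracy $\varepsilon/2$ and the largest $\tau\in\{\frac12,\frac14,\dots\}$ such that $8\kappa_\star\Lambda^9d\tau^2\le n$. Since $\Lambda$ is logarithmic in $1/\tau$, we have $1/\tau=\Ot(1+\sqrt{d\kappa_\star/n})$. Stop the run if it exceeds four times the bound on its expected cost. With probability at least $\frac12$ it succeeds, in the sense that
\[
f(\hat x)-f^\star\le\tfrac\varepsilon2+\tfrac14\big(f(x^0)-f^\star\big).
\]
Compare $f(\hat x)$ with $f(x^0)$ using $2n$ queries, and restart from the better point with the same ball $\X$. After $j$ successes the gap is at most $\frac23\varepsilon+2\cdot4^{-j}$. By a Chernoff bound, $\mathcal O(\ln(2/\varepsilon)+\ln(1/q))$ runs suffice with probability $1-q$. Each run costs $\Ot(d^2+n+\sqrt{nd\kappa_\star})$ queries.

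\textbf{Part (ii).} Keep $B=I$ throughout, and replace \calib{} by repeated calls of \probe{} until $\bar w\le W$. Here $\tr M_r\le d$, so Lemma~\ref{lem:cert} (ii) gives $\E\bar w\le W/2$. A run makes at most $2K$ calls in expectation. All of them return certificates with probability at least $1-4Kn\Lambda e^{-\Lambda}\ge\frac78$. Apply Lemma~\ref{lem:pot} with $\|x^0-x^\star\|^2\le2\kappa_\star(f(x^0)-f^\star)$, and use Markov's inequality and restarts as above. Each run now costs $\Ot(n/\tau)$ queries.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
It suffices to give a random instance on which every deterministic method with the stated budget fails with probability at least $\frac13$. By rescaling, we may choose $L$ and $R$ conveniently. Put
\[
\delta=\sqrt{\frac{16\ln(2nd)}d},\qquad
T=\left\lfloor\min\left\{\sqrt{\frac{\kappa}{672\max\{1,n\delta^2\}}},\ \frac1{4\delta},\ \frac n2\right\}\right\rfloor .
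\]
The budget in the theorem is $\mathcal O(cn(1+T))$. We show that $n/4$ queries never suffice, and that $nT/16$ queries do not suffice when $T\ge6$. This proves the theorem for small $c$.

\textbf{Step 1: one hidden component.} Let every component be $\frac12\|x\|^2$, and add $\pm nx^{(1)}$, with a random sign, to one random component. Take $L=\kappa$ and $R=1$, so that the target accuracy is $\frac18$. With at most $n/4$ queries, the special component is missed with probability at least $\frac34$. Given this, the output has gap at least $\frac12$ with probability at least $\frac12$. The failure probability is at least $\frac38$.

\textbf{Step 2: the chain and the wall.} Suppose $T\ge6$. Let $v_1,\dots,v_T$ be uniformly random orthonormal vectors. Independently, let $i_1,\dots,i_T$ be uniformly random distinct indices. For $0\le s\le T$, let $\Pi_s$ be the projection onto $\{v_1,\dots,v_s\}^\perp$, and define
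\begin{gather*}
\mathcal C_s=\big\{u:\|u\|\le2\delta,\ |\langle u,v_j\rangle|\le2\delta^2\text{ for all }j\le s\big\},\\
h_s(x)=\max_{u\in\mathcal C_s}\Big\{\langle u,x\rangle-\frac{\|u\|^2}{8\delta^2}\Big\}.
\end{gather*}
The function $h_s$ is convex, $2\delta$-Lipschitz and $4\delta^2$-smooth, and its gradient is the unique maximizer. Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(t)=\min\{1,\max\{0,t\}\}$. Then $\varphi(t)\ge\max\{0,t-\frac12\}$. Define the walls
\[
\psi_s=\varphi(h_s-1),\qquad\psi=\psi_T .
\]
They are convex, nonnegative, $2\delta$-Lipschitz and $8\delta^2$-smooth. Choosing $u$ of norm $2\delta$ along $\Pi_sx$ gives $h_s(x)\ge2\delta\|\Pi_sx\|-\frac12$. Hence
\begin{equation}\label{eq:wall}
2\delta\|\Pi_sx\|\le\psi_s(x)+2 .
\end{equation}
The links are
\[
\ell_1(x)=8T-\langle v_1,x\rangle-3,\qquad\ell_j(x)=\langle v_{j-1}-v_j,x\rangle-3\quad(2\le j\le T).
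\]
With $\mu=1/(32T^2)$, let
\[
f_i=\frac\mu{2n}\|\cdot\|^2+\psi+\begin{cases}\varphi(\ell_j-\psi)&\text{if }i=i_j,\\0&\text{otherwise.}\end{cases}
\]
Each $f_i$ is convex, because $(a,b)\mapsto a+\varphi(b-a)$ is convex and nondecreasing in $a$.

\textbf{Step 3: parameters of the instance.} The sum $F=nf$ is $\mu$-strongly convex. Using $\sum_j\nabla\ell_j\nabla\ell_j^\top\preceq4I$ and $T\le n/2$,
\[
\nabla^2F\preceq\mu I+n\nabla^2\psi+\sum_j(\nabla\ell_j-\nabla\psi)(\nabla\ell_j-\nabla\psi)^\top\preceq(9+12n\delta^2)I\preceq\kappa\mu I .
\]
At $\bar x=\sum_j(8T-3j)v_j$, all links vanish and $h_T(\bar x)\le16\delta^2T^2\le1$. So $\psi(\bar x)=0$ and
\[
\min F\le\tfrac\mu2\|\bar x\|^2\le T .
\]
Moreover $F(0)\le8T$ and $F\ge\frac\mu2\|\cdot\|^2$, so $\|x^\star\|^2\le16T/\mu$. Take $R^2=16T/\mu$ and $L=\kappa\mu/n$. The target accuracy for $F$ is then $nLR^2/(8\kappa)=2T$.

\textbf{Step 4: a simulated oracle.} The simulation has a state $s$, initially $0$. On a query $(i,x)$, it first increases $s$ by one if $s<T$ and $i=i_{s+1}$. It then answers with $\psi_s$ in place of $\psi$, omitting every link $\ell_j$ with $j>s$. Run the method against this oracle.

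The history up to the moment the state becomes $s$ does not depend on $i_{s+1},\dots,i_T$. So $i_{s+1}$ is then uniform on at least $n/2$ indices. Leaving state $s$ therefore takes more than $n/4$ queries with conditional probability at least $\frac12$. By Hoeffding's inequality, with probability at least $1-e^{-T/8}\ge\frac12$, the state is below $T$ after $nT/16$ queries.

Let $x$ be a query point or the output, and let $s$ be the state in which it is answered or produced. The event that this state equals $s$, and the vectors $x$ and $\nabla h_s(x)$ on that event, are determined by $v_1,\dots,v_s$ and the indices. Given these, each $v_j$ with $j>s$ is uniform on the unit sphere of the range of $\Pi_s$, which has dimension at least $d/2$. By the spherical cap bound, each of the inequalities
\begin{equation}\label{eq:hidden}
|\langle v_j,x\rangle|\le\delta\|\Pi_sx\|,\qquad|\langle v_j,\nabla h_s(x)\rangle|\le2\delta^2\qquad(j>s)
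\end{equation}
fails with probability at most $2e^{-d\delta^2/4}=2(2nd)^{-4}$. There are at most $2T(nT/16+1)\le4nd$ such inequalities. All of them hold with probability at least $\frac56$.

Suppose they all hold. Then $\nabla h_s(x)\in\mathcal C_T\subseteq\mathcal C_s$, so $\psi$ and $\psi_s$ have the same value and gradient at $x$. If the query has $i=i_j$ with $j>s$, then $j\ge s+2$ by the update rule. By \eqref{eq:hidden} and \eqref{eq:wall},
\[
\ell_j(x)\le2\delta\|\Pi_sx\|-3\le\psi(x)-1 ,
\]
so the omitted term vanishes near $x$. All simulated answers thus equal the true ones, and the two runs coincide.

\textbf{Step 5: the output.} With probability at least $\frac12-\frac16=\frac13$, all inequalities \eqref{eq:hidden} hold and the final state is below $T$. Then \eqref{eq:hidden} and \eqref{eq:wall} give $\langle v_T,\hat x\rangle\le\frac12\psi(\hat x)+1$. The links sum to $5T-\langle v_T,\hat x\rangle$, so
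\[
F(\hat x)\ge n\psi(\hat x)+\sum_{j=1}^T\big(\ell_j(\hat x)-\psi(\hat x)-\tfrac12\big)
\ge\big(n-T-\tfrac12\big)\psi(\hat x)+\tfrac92T-1\ge\tfrac72T .
\]
Hence $F(\hat x)-\min F\ge\frac52T>2T$.
\end{proof}

\end{document}
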